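\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}

\title{\textbf{Two Converses to the Inversion Theorem for\\ Matrices with Displacement Structure}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
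\maketitle

\begin{abstract}
Fast inversion of Toeplitz-like, Cauchy-like and quasiseparable Vandermonde-like matrices depends on the fact that small displacement rank passes from a matrix to its inverse. We prove two converses for arbitrary linear displacement operators over $\C$. First, for $n\ge4$, we find all invertible operators on $n\times n$ matrices whose rank is never increased by inversion, the inverse being measured by a second invertible operator. Up to constant matrix factors and transposition they have the form $R-CRD$ or $R-CR^TD$. Second, we allow the rank to increase and assume the inversion property for only one class of matrices with bilinear generators, but for block generators of every size. Then the operator has small rank on all matrices, or else, in suitable fixed bases, the class has a common off-diagonal block of low rank or is Toeplitz-like. The rank bounds are linear in the displacement rank of the inverses and do not depend on $n$.
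\end{abstract}

\section{Introduction}
A polynomial Vandermonde-like matrix $R$ is the solution of an equation
\begin{equation}\label{eq:vl}
D_{1/x}R-RW_Q=GB,
\end{equation}
where $D_{1/x}$ is diagonal, $W_Q$ encodes a polynomial recurrence, and $GB$ has small rank \cite{KO97}. Perera, Bonik and Olshevsky \cite{PBO14} invert such matrices in $\mathcal O(n^2)$ operations for quasiseparable recurrences. Two kinds of structure meet in their algorithm, and each is inherited by inverses. One is displacement structure, since (\ref{eq:vl}) gives
\begin{equation}\label{eq:vlinv}
R^{-1}D_{1/x}-W_QR^{-1}=(R^{-1}G)(BR^{-1}).
\end{equation}
The other is the rank structure of quasiseparable matrices: by the nullity theorem, an off-diagonal block in a symmetric partition has the same rank in a matrix and in its inverse.

Table \ref{tbl} lists the standard results of this kind. Every operator in it has the form $\Omega RM-FRN$, which is how displacement operators are defined in \cite{PBO14}. The theory has grown by admitting more general coefficients, while the number of terms has stayed at two. We ask whether this is forced: can some other linear operator describe a new class of matrices together with its inverses?

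\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Class & Expression of low rank & Inversion\\ \hline
Toeplitz-like & $R-Z_0RZ_0^T$ & \cite{KKM79}\\ \hline
Hankel-, Cauchy-, Vandermonde-like & $AR-RB$ & \cite{HR84}\\ \hline
Polynomial Vandermonde-like & $D_{1/x}R-RW_Q$ & \cite{KO97,PBO14}\\ \hline
Block companion or quasiseparable $A,B$ & $AR-RB$ & \cite{BJMS17,DGPRR18}\\ \hline
Rank structured, quasiseparable & off-diagonal blocks & \cite{G84,FM86,EG99}\\ \hline
\end{tabular}
\caption{Structures inherited by the inverse. Here $Z_0$ is the lower shift matrix.}\label{tbl}
\end{table}

\subsection{Displacement operators and bilinear classes}
By a \emph{displacement operator} we mean any linear map $\Theta:\C^{n\times n}\to\C^{p\times q}$. It is \emph{invertible} if it is a bijection of $\C^{n\times n}$. We write $R^\sharp$ for a fixed one of $R$ and $R^T$. Operators act on matrices with $d\times d$ blocks by the rule $\Theta(Y\otimes G)=\Theta(Y)\otimes G$.

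\begin{definition}
A \emph{bilinear class} $\cC$ is given by an invertible $R_0\in\C^{n\times n}$ and finitely many $E_{ab}\in\C^{n\times n}$. Its members of block size $d$ are the matrices
\begin{equation}\label{eq:class}
R=R_0\otimes I_d+\sum_{a,b}E_{ab}\otimes G_aH_b,\qquad G_a,H_b\in\C^{d\times d}.
\end{equation}
An operator $\Theta$ has \emph{rank at most $\beta$ on $\cC$} if $\rank\Theta(R)\le\beta d$ for all $d$ and all members $R$. It has \emph{rank at most $\beta$ on the inverses of $\cC$} if $\rank\Theta(R^{-1})\le\beta d$ for all $d$ and all invertible members $R$.
\end{definition}

\begin{example}
A linear space that contains an invertible matrix is a bilinear class with a single index $b$. For Toeplitz matrices, (\ref{eq:class}) gives the block Toeplitz matrices.
\end{example}

\begin{example}\label{ex:disp}
Let $\Theta$ be invertible and let $E_{ab}=\Theta^{-1}(e_ae_b^T)$. Then the members (\ref{eq:class}) satisfy $\rank\Theta(R)\le(\rank\Theta(R_0)+1)d$.
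\end{example}

\noindent Identity (\ref{eq:vlinv}) does not use commutativity of the entries of $R$, so it holds for every block size. The same is true of the rank identities behind all rows of Table \ref{tbl}.

\subsection{Main results}
The first theorem concerns ordinary matrices, without blocks. It is a converse to the inversion theorem of Kailath, Kung and Morf \cite{KKM79}.

\begin{theorem}\label{thm:exact}
Let $n\ge4$ and let $\Theta$ be an invertible operator on $\C^{n\times n}$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is an invertible operator $\Theta'$ with $\rank\Theta'(R^{-1})\le\rank\Theta(R)$ for all invertible $R\in\C^{n\times n}$.
\item[(b)] Either $\Theta(R)$ or $\Theta(R)^T$ has the form $P(R-CR^\sharp D)Q$ with $P,Q$ invertible.
\end{enumerate}
In this case $\Theta'$ can be chosen so that the two ranks are always equal.
\end{theorem}

For an algorithm much less than (a) would do. Only matrices of small displacement rank matter, and the rank may grow under inversion. The second theorem covers this situation.

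\begin{theorem}\label{thm:main}
Let $\cC$ be a bilinear class, and let $\Theta'$ be any displacement operator that has rank at most $\beta\ge1$ on the inverses of $\cC$, for all block sizes. Then for every $t\ge1$ at least one of the following holds.
\begin{enumerate}
\item[(i)] {\rm(Trivial operator.)} $\rank\Theta'(Y)\le(t+1)\beta$ for every $Y\in\C^{n\times n}$.
\item[(ii)] {\rm(Rank structure.)} There are invertible $P,Q$, an integer $0<s<n$ and a number $r\le\beta$ with $tr<\min(s,n-s)$ such that the lower left $(n-s)\times s$ block of $PRQ$ has rank at most $r$ on $\cC$.
\item[(iii)] {\rm(Toeplitz-like structure.)} There are invertible $P,Q$ such that $Z_0(PRQ)-(PRQ)Z_0$ has rank at most $7t\beta$ on $\cC$.
\end{enumerate}
\end{theorem}

Conversely, the structures in (ii) and (iii) pass to $(PRQ)^{-1}$ with the same rank. Thus a class admits a nontrivial inversion theorem of this kind only if it has one of the two structures combined in \cite{PBO14}. Nothing is assumed about the size of $\Theta'$ or the number of its terms. For classes defined by a displacement rank we obtain the following version.

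\begin{corollary}\label{cor:disp}
Let $\Theta,\Theta'$ be invertible operators and let $\alpha,\beta$ be positive integers. Suppose that $\rank\Theta(R_0)<\alpha$ for some invertible $R_0\in\C^{n\times n}$, and that for invertible $R$ of any block size $d$,
\[
\rank\Theta(R)\le\alpha d\quad\Longrightarrow\quad\rank\Theta'(R^{-1})\le\beta d .
\]
Let $\beta\le m<n/(\beta+2)$. Then there are invertible $P,Q$ for which one of the following holds.
\begin{enumerate}
\item[(a)] For some $s$ with $m<s<n-m$, the lower left $(n-s)\times s$ block of $PRQ$ has rank at most $\beta\rank\Theta(R)$ for all $R\in\C^{n\times n}$.
\item[(b)] $\rank\big(Z_0(PRQ)-(PRQ)Z_0\big)\le7m\rank\Theta(R)$ for all $R\in\C^{n\times n}$.
\end{enumerate}
\end{corollary}

These are statements about structure. We do not claim that $P$ and $Q$ can be applied quickly, and in the rank structured case we do not describe the remaining blocks. The block hypothesis cannot be removed from Theorem \ref{thm:main}; see Remark \ref{rem:nec}.

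The earlier results known to us, including the general treatment of rank structures in \cite{DV06}, give sufficient conditions for a structure to pass to the inverse. The search for the most general class with fast multiplication and inversion is discussed in \cite{DGPRR18}. Linear spaces whose inverses again form a linear space are studied in \cite{DiV26}. Passing from one displacement structure to another by fixed multipliers is an idea of Pan \cite{P90}. Our external tools are Frobenius' theorem on determinant preservers, the classification of matrix spaces of rank two, and the min-max theorem for noncommutative rank. Each is stated where it is used.

Section \ref{sec:exact} proves Theorem \ref{thm:exact}. Section \ref{sec:sub} extracts an almost invariant subspace from an arbitrary inversion theorem, and Section \ref{sec:two} reduces this subspace to a Sylvester equation. Section \ref{sec:proof} proves Theorem \ref{thm:main} and Corollary \ref{cor:disp} and gives an application. Throughout, $V=\C^n$, and ``generic'' refers to the Zariski topology.

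\section{Operators whose rank does not increase under inversion}\label{sec:exact}
In this section we prove Theorem \ref{thm:exact}. An operator is \emph{two-term} if it is a sum of two maps, each of the form $ARB$ or $AR^TB$. We begin by comparing determinants.

\begin{lemma}\label{lem:det}
Assume (a) of Theorem \ref{thm:exact}, and assume that $\det\Theta(R)$ is not a constant multiple of $\det R$. Then for some $c\ne0$,
\begin{equation}\label{eq:det}
\det\Theta(R)=c\,(\det R)^2\det\Theta'(R^{-1}),
\end{equation}
and both $\Theta$ and $\Theta'$ map matrices of rank one to matrices of rank at most two.
\end{lemma}
\begin{proof}
The determinant is an irreducible polynomial, and inversion is an automorphism of the factorial ring $\C[R,1/\det R]$. In this ring $f=\det\Theta(R)$ is therefore irreducible, and $g=\det\Theta'(R^{-1})$ is irreducible or a unit. By (a), $g$ vanishes wherever $f$ does, so $f$ divides $g$. Hence $f=c(\det R)^jg$, and comparing degrees gives $j=2$.

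Fix $uv^T\ne0$. For generic $R$, the matrix $(R+\tau uv^T)^{-1}$ has a finite limit as $\tau\to\infty$. By (\ref{eq:det}), $\det(\Theta(R)+\tau\Theta(uv^T))$ has degree at most two in $\tau$. Since $\Theta(R)$ is generic, this degree equals $\rank\Theta(uv^T)$. Identity (\ref{eq:det}) is symmetric in $\Theta$ and $\Theta'$, so the same holds for $\Theta'$.
\end{proof}

Call an invertible $\Theta$ \emph{bordered} if, possibly after transposing its values, there is a vector $e\ne0$ such that the columns of each $\Theta(uv^T)$ span a space of dimension at most one modulo $e$.

\begin{lemma}\label{lem:form}
Let $n\ge4$. Up to invertible left and right factors and transposition of its values, a bordered operator has the form $R^\sharp+e\,\phi(R)^T$, where $\phi:\C^{n\times n}\to V$ is linear.
\end{lemma}
\begin{proof}
Modulo $e$, the matrix $\Theta(uv^T)$ is a polynomial matrix of rank one. By unique factorization it equals $pq^T$, where $p,q$ are polynomial vectors whose bidegrees in $(u,v)$ add up to $(1,1)$. Neither is constant, because $\Theta$ is onto. So $\Theta(R)\equiv AR^\sharp B$ modulo $e$. Surjectivity also shows that $B$ is invertible and that $A$ maps onto $V/\C e$. Lift $A$ to an invertible matrix and remove the factors $A$ and $B$.
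\end{proof}

The next lemma uses the classification of linear spaces of complex matrices of rank at most two \cite{A83,EH88}. Such a space has one of the following types:
\begin{enumerate}
\item[(C)] all columns of all its matrices lie in one plane;
\item[(R)] all rows lie in one plane;
\item[(X)] it is contained in $X(a,b)=\{ay^T+xb^T:\ x,y\text{ arbitrary}\}$ for some nonzero $a,b$;
\item[(S)] up to changes of bases and zero rows and columns, it is the space of $3\times3$ skew-symmetric matrices.
\end{enumerate}
If $a,c$ are independent and $b,d$ are independent, then a choice of bases containing them shows that
\begin{equation}\label{eq:cross}
X(a,b)\cap X(c,d)=\spn\{ad^T,\,cb^T\}.
\end{equation}

\begin{lemma}\label{lem:rank2}
Let $n\ge4$, and let an invertible $\Theta$ map matrices of rank one to matrices of rank at most two. Then $\Theta$ is two-term or bordered.
\end{lemma}
\begin{proof}
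Put $T(u,v)=\Theta(uv^T)$. For nonzero $u$ and $v$, the spaces $T(u,V)$ and $T(V,v)$ have dimension $n$, so they are not of type (S).

\emph{Case 1: $T(u,V)$ has type {\rm(C)} for all $u$.} Let $\cA$ be the span of the linear maps $u\mapsto T(u,v)y$, for $v,y\in V$. The evaluation maps $\cA\to V$, $A\mapsto Au$, form a linear space of rank at most two. Their images span $V$, which excludes types (C) and (S). In type (R) their common kernel, which is zero, has codimension at most two. Then $\cA$ is spanned by two maps $A_1,A_2$, and $T(u,v)=A_1uv^TB_1+A_2uv^TB_2$ for some $B_1,B_2$. In type (X), $\Theta$ is bordered. Transposing the argument or the values of $\Theta$ settles in the same way every case in which one of the two families has type (C) throughout or type (R) throughout.

\emph{Case 2: none of these cases occurs.} Types (C) and (R) are closed conditions. So for generic $u$ the space $T(u,V)$ has neither type and lies in some $X(a,b)$. The lines through $a$ and $b$ are unique: changing both contradicts (\ref{eq:cross}), and changing only one forces type (C) or (R). They therefore depend rationally on $u$. The same applies to $v$, and we obtain homogeneous polynomial vectors, each with coprime entries, such that
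\begin{equation}\label{eq:both}T(u,v)\in X(a(u),b(u))\cap X(c(v),d(v)).
\end{equation}
By continuity this holds wherever the four vectors are nonzero. If one of them is constant, then $\Theta$ is bordered. Otherwise (\ref{eq:cross}) gives
\[
T(u,v)=\lambda\,a(u)d(v)^T+\mu\,c(v)b(u)^T
\]
with uniquely determined rational functions $\lambda,\mu$.

Suppose that $\lambda$ or $\mu$ has a pole along an irreducible hypersurface $H$. By Cramer's rule, $ad^T$ and $cb^T$ are dependent on $H$. By coprimality there is a point $(u_0,v_0)\in H$ at which $a,b,c,d$ are all nonzero. The vectors $u$ near $u_0$ with $(u,v_0)\in H$ form a set of dimension at least $n-1$, and for them $a(u)$ is parallel to $c(v_0)$ and $b(u)$ to $d(v_0)$. Fix a generic $v_1$. By (\ref{eq:cross}) and (\ref{eq:both}), for all these $u$,
\[
T(u,v_1)\in\spn\{c(v_0)d(v_1)^T,\ c(v_1)d(v_0)^T\}.
\]
This is impossible, since $u\mapsto T(u,v_1)$ is linear and injective and $n-1>2$.

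Thus $\lambda,\mu$ are polynomials. Each nonzero summand has bidegree $(1,1)$, so its coefficient is constant and its two vectors are linear. Hence $\Theta(R)=ARB+CR^TD$.
\end{proof}

A bordered operator need not be two-term. We now show that (\ref{eq:det}) excludes the additional ones.

\begin{lemma}\label{lem:border}
Let $n\ge4$. Under the hypotheses of Lemma \ref{lem:det}, if $\Theta$ is bordered then it is two-term.
\end{lemma}
\begin{proof}
Up to the value of $c$, identity (\ref{eq:det}) survives invertible factors, transposition of values, and simultaneous transposition of the arguments of $\Theta$ and $\Theta'$. By Lemma \ref{lem:form} we may thus assume $\Theta(R)=R+e\phi(R)^T$. Then (\ref{eq:det}) reads
\begin{equation}\label{eq:detb}
c\det\Theta'(S)=\det S\,\big(1+\phi(S^{-1})^TSe\big).
\end{equation}

We first show that $\Theta'$ is bordered. Put $S=S_0+\tau S_1$, with $\rank S_1\le2$ and $S_0$ generic. Then $S^{-1}$ stays bounded as $\tau\to\infty$, so (\ref{eq:detb}) has degree at most three in $\tau$. Hence $\rank\Theta'(S_1)\le3$. If all $\Theta'(uv^T)$ have rank at most one, then $\Theta'$ is bordered. Otherwise, any two of them of rank two have column planes or row planes that meet nontrivially, since their sum has rank at most three. The parameter space of such pairs is irreducible, so one alternative holds for all pairs. Planes that meet pairwise either share a nonzero vector or lie in a space of dimension three. The latter contradicts surjectivity, so $\Theta'$ is bordered.

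By Lemma \ref{lem:form}, $\det\Theta'(S)$ is a constant multiple of $\det S\,(1+h(S^{-1},S))$, where $h(R,S)$ is $\phi'(S)^TRe'$ or $e'^TR\,\phi'(S)$. Comparing with (\ref{eq:detb}), we find a constant $c_1$ such that the bilinear form
\[
\omega(R,S)=\phi(R)^TSe-c_1h(R,S)
\]
is constant on the pairs $(R,R^{-1})$.

Identify the form $\tr(ARBS)$ with $A\otimes B\in\mathfrak{gl}_n\otimes\mathfrak{gl}_n$. The forms that are constant on the pairs $(R,R^{-1})$ make up a proper $GL_n\times GL_n$-submodule, and it contains $\mathfrak{gl}_n\otimes I+I\otimes\mathfrak{gl}_n$. The quotient by the latter space is the irreducible module $\mathfrak{sl}_n\otimes\mathfrak{sl}_n$, so the two coincide. Therefore $\omega(R,S)=\tr((AR+RB)S)$ for some $A,B$.

According to the form of $h$, let $V_1\otimes V_2$ be the space $\{R:Re'=0\}$ or $\{R:e'^TR=0\}$. On this space $h$ vanishes, so $e\phi(R)^T=AR+RB$. Choose $x\in V_1$ and $\xi$ with $\xi^Tx=1$ and $\xi^Te=0$. Taking $R=xy^T$ and multiplying by $\xi^T$ gives $y^TB=\lambda y^T$ for all $y\in V_2$, where $\lambda=-\xi^TAx$. Thus $e\phi(R)^T=(A+\lambda I)R$ on $V_1\otimes V_2$, and so $\phi(R)^T=w^TR$ there for some $w$. The difference $\phi(R)^T-w^TR$ is consequently a linear function of $Re'$ or of $e'^TR$. This gives $\Theta(R)=(I+ew^T)R+ee'^TR^\sharp M$ for some $M$.
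\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Assume (a). If $\det\Theta(R)$ is a constant multiple of $\det R$, then Frobenius' theorem \cite{F97} says that $\Theta(R)=PR^\sharp Q$, and (b) holds with $C=0$. Otherwise Lemmas \ref{lem:det}, \ref{lem:rank2} and \ref{lem:border} show that $\Theta$ is two-term. It remains to find a term in which both coefficients are invertible. After transposing the values if necessary, there are two cases.

Let $\Theta(R)=A_1RB_1+A_2RB_2$. We may apply any $g\in GL_2$ to the pair $(A_1,A_2)$ and $g^{-T}$ to $(B_1,B_2)$. Suppose that every combination of $A_1,A_2$ is singular. Choose $g$ so that $B_2$ is singular, and take nonzero $x,z$ with $A_1x=0$ and $z^TB_2=0$. Then $\Theta(xz^T)=0$, a contradiction. The same reasoning applies to $B_1,B_2$. So $A_1$ and $B_1$ are invertible for generic $g$.

Let $\Theta(R)=ARB+CR^TD$. If $A,C$ are both singular, or $B,D$ are both singular, then $\Theta$ annihilates a matrix of rank one. If $A,D$ are both singular, or $B,C$ are both singular, then $w^T\Theta(R)y=0$ for all $R$ and some nonzero $w,y$. Hence $A,B$ are both invertible or $C,D$ are both invertible. This proves (b).

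For the converse we may take $\Theta(R)=R-CR^\sharp D$. Put $\Theta'(S)=S^\sharp-DSC$. Up to transposition of its values, this is the adjoint of $\Theta$ for the form $\tr(RS)$, so it is invertible. For $S=R^{-1}$,
\[
\Theta(R)=R\,\big(I-(SC)(R^\sharp D)\big),\qquad \Theta'(S)=R^\sharp\big(I-(R^\sharp D)(SC)\big).
\]
These have equal ranks, because $I-XY$ and $I-YX$ do.
\end{proof}

\section{Almost invariant subspaces}\label{sec:sub}
In this section we show that every inversion theorem for a bilinear class comes from the nullity theorem, applied to several copies of the matrix. Replacing $R$ by $R_0^{-1}R$ and $\Theta'(Y)$ by $\Theta'(YR_0^{-1})$, we assume from now on that $R_0=I$.

Let $K$ be a finite-dimensional space, let $\cN\subseteq V\otimes K$, and write $\cN_d=\cN\otimes\C^d$. A matrix $Y$ of block size $d$ acts on $V\otimes K\otimes\C^d$, trivially on $K$. Define
\[
\delta_Y(\cN)=\frac{\dim(\cN_d+Y\cN_d)-\dim\cN_d}{d},\qquad \delta(\cN)=\sup_{R\in\cC}\delta_R(\cN),
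\]
where the supremum is over all block sizes.

If $K=\C$, then $d\,\delta_Y(\cN)$ is the rank of the lower left block of $Y$ in a basis adapted to $\cN$. If $K=\C^2$ and $\cN$ is the graph of a matrix $A$, then it is the rank of $AY-YA$. In general $\delta_{Y^{-1}}(\cN)=\delta_Y(\cN)$, and $\delta_Y(V\otimes K')=0$ for $K'\subseteq K$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $\cN\subseteq\cM$, then $|\delta_Y(\cN)-\delta_Y(\cM)|\le\dim(\cM/\cN)$.
\item[(b)] Let $K'\subseteq K$, let $\cN'=\cN\cap(V\otimes K')$, and let $\cN''$ be the image of $\cN$ in $V\otimes(K/K')$. Then $\delta(\cN')+\delta(\cN'')\le\delta(\cN)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Adding one vector to $\cN$ increases $\dim\cN_d$ by $d$, and increases $\dim(\cN_d+Y\cN_d)$ by an amount between $0$ and $2d$.

(b) The intersection of $\cN_d+Y\cN_d$ with $(V\otimes K')_d$ contains $\cN'_d+Y\cN'_d$, and its image in the quotient is $\cN''_d+Y\cN''_d$. This proves the inequality for each $\delta_Y$. Now take members that nearly attain $\delta(\cN')$ and $\delta(\cN'')$. By passing to direct sums of copies, we may assume that they have the same block size. A generic member of that size does at least as well for both subspaces.
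\end{proof}

A complete flag $0=K_0\subset\dots\subset K_k=K$ cuts $\cN$ into \emph{layers}. The layer $U_j$ is the image of $\cN\cap(V\otimes K_j)$ in $V\otimes(K_j/K_{j-1})\cong V$. Repeated use of (b) gives
\begin{equation}\label{eq:layers}
\sum_j\dim U_j=\dim\cN,\qquad \sum_j\delta(U_j)\le\delta(\cN).
\end{equation}

We use the min-max theorem for noncommutative rank, due to Fortin and Reutenauer \cite{FR04}; see \cite{IQS17} for the formulation with matrix substitutions. For any linear space $\cB$ of complex matrices,
\begin{equation}\label{eq:nc}
\sup_{d\ge1}\ \frac1d\max_{B\in\cB\otimes\C^{d\times d}}\rank B=\min_U\big(\codim U+\dim\cB U\big).
\end{equation}
Here $U$ runs over the subspaces of the domain, and $\cB U$ is the span of all the images of $U$. The next lemma is an analogue, for subspaces, of the graph-theoretic description of the generic rank of a transfer matrix in \cite{W91}.

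\begin{lemma}\label{lem:cut}
Let $\Theta'$ have rank at most $\beta$ on the inverses of $\cC$. Then there are a space $K$ and a subspace $\cN\subseteq V\otimes K$ such that
\[
\delta(\cN)\le\beta,\qquad \rank\Theta'(Y)\le\beta+\delta_Y(\cN)\quad\text{for all }Y\in\C^{n\times n}.
\]
\end{lemma}
\begin{proof}
Every linear operator is a finite sum $\sum_iA_iYB_i$, so we can write $\Theta'(Y)=A(Y\otimes I_K)B$. Let $W$ be a direct sum of copies of $V$, one for each index $b$, with inclusions $J_b:V\to W$. Define $E_a:W\to V$ by $E_aJ_b=E_{ab}$. Below, $E_a$ and $J_b$ act trivially on $K$. Let $\cB$ be the space of all matrices
\[
\begin{bmatrix}
x_0I&\sum_ag_aE_a&x_1B\\
\sum_bh_bJ_b&-x_2I&0\\
x_3A&0&0
\end{bmatrix}
\]
acting on $(V\otimes K)\oplus(W\otimes K)\oplus\C^q$, where $x_i,g_a,h_b$ are independent scalars. Put $\ell=\dim(V\otimes K)+\dim(W\otimes K)$.

Substitute generic $d\times d$ matrices for these scalars. Eliminating the $(2,2)$ block turns the $(1,1)$ block into $x_0R$, acting trivially on $K$, where
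\[
R=I+\sum_{a,b}E_{ab}\otimes(x_0^{-1}g_a)(x_2^{-1}h_b)
\]
is an invertible member of $\cC$. Eliminating this block leaves $-x_3\Theta'(R^{-1})x_0^{-1}x_1$. The total rank is therefore at most $(\ell+\beta)d$. By (\ref{eq:nc}), some $U$ satisfies $\codim U+\dim\cB U\le\ell+\beta$.

The space $\cB$ is spanned by matrices with one nonzero block each. So we may replace $U$ by the direct sum $\cN\oplus\cW\oplus\cZ$ of its three projections without changing $\cB U$. Then $\cB U=\cN^+\oplus\cW^+\oplus A\cN$, where
\[
\cN^+=\cN+\sum_aE_a\cW+B\cZ,\qquad \cW^+=\cW+\sum_bJ_b\cN .
\]
The inequality becomes
\begin{equation}\label{eq:four}
\dim(\cN^+/\cN)+\dim(\cW^+/\cW)+\dim A\cN+\codim\cZ\le\beta .
\end{equation}

A member of $\cC$ has the form $R=I+GH$, with $G=\sum_aE_a\otimes G_a$ and $H=\sum_bJ_b\otimes H_b$. Since $H\cN_d\subseteq\cW^+_d$ and $G\cW_d\subseteq\cN^+_d$, we get
\[
\delta_R(\cN)\le\dim(\cN^+/\cN)+\dim(\cW^+/\cW)\le\beta .
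\]
Finally, $B\cZ\subseteq\cN^+$ gives
\[
\rank\Theta'(Y)\le\codim\cZ+\dim(\cN^+/\cN)+\dim AY\cN .
\]
Here $\dim AY\cN\le\dim A\cN+\delta_Y(\cN)$, so (\ref{eq:four}) completes the proof.
\end{proof}

\section{Reduction to a Sylvester equation}\label{sec:two}
The space $K$ in Lemma \ref{lem:cut} may have dimension as large as $n^2$. In this section we reduce it to dimension two, with no loss that depends on $\dim K$. The argument is a quantitative form of the lemmas of Schur and Goursat.

For $U\subseteq V$ put $\mu(U)=\min(\dim U,\,n-\dim U)$. Let $m\le\sigma$ and $n>\sigma+2m$. We express the absence of rank structure by the following condition on finite families of subspaces $U_j\subseteq V$:
\begin{equation}\label{eq:star}
\sum_j\delta(U_j)\le\beta\quad\Longrightarrow\quad \max_j\mu(U_j)\le m\ \text{ and }\ \sum_j\mu(U_j)\le\sigma .
\end{equation}

\begin{lemma}\label{lem:two}
Assume (\ref{eq:star}), and let $\cN\subseteq V\otimes K$ satisfy $\delta(\cN)\le\beta$. Then one of the following holds.
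\begin{enumerate}
\item[(a)] $\delta_Y(\cN)\le\sigma$ for all $Y\in\C^{n\times n}$.
\item[(b)] There is $\cM\subseteq V\otimes\C^2$ with $\delta(\cM)\le\beta$ such that, for every nonzero functional $\varphi$ on $\C^2$, the map $I\otimes\varphi:\cM\to V$ has kernel and cokernel of dimension at most $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
A subspace $U\subseteq V$ with $\delta(U)\le\beta$ is either \emph{small}, meaning $\dim U\le m$, or \emph{large}, meaning $\dim U\ge n-m$. By Lemma \ref{lem:basic}(b), the bound $\delta\le\beta$ is kept when we restrict to a subspace of $K$ or pass to a quotient of $K$.

For $\psi\in K$ let $U_\psi=\{v:v\otimes\psi\in\cN\}$, and let $K'$ be the set of $\psi$ for which $U_\psi$ is large. If $\psi,\psi'\in K'$, then $U_{\psi+\psi'}\supseteq U_\psi\cap U_{\psi'}$ has dimension at least $n-2m>m$, so it is large. Hence $K'$ is a subspace. Define $\cN'$ and $\cN''$ as in Lemma \ref{lem:basic}(b), and take a complete flag through $K'$.

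Each layer inside $K'$ contains some $U_\psi$ with $\psi\in K'$, so it is large. The codimension $c$ of $\cN'$ in $V\otimes K'$ is thus the sum of $\mu$ over these layers, and $c\le\sigma$ by (\ref{eq:layers}) and (\ref{eq:star}). If all the other layers are small, the same bounds give $c+\dim\cN''\le\sigma$. Applying Lemma \ref{lem:basic}(a) to $\cN'\subseteq V\otimes K'$ and to $\cN'\subseteq\cN$ then proves (a).

Otherwise $\dim\cN''\ge n-m$. Choose a minimal subspace $L\subseteq K/K'$ such that $\cN^*=\cN''\cap(V\otimes L)$ has dimension at least $n-m$. We claim that $\dim L\ge2$. Suppose instead that $L$ is spanned by the class of some $\psi\notin K'$. The space $\cN\cap(V\otimes(K'\oplus\C\psi))$ has dimension $\dim\cN'+\dim\cN^*$, and its projection to $V\otimes K'$ has kernel $U_\psi\otimes\psi$. Therefore
\[
\dim\cN^*\le\dim U_\psi+c\le m+\sigma<n-m,
\]
a contradiction.

Let $\varphi$ be a nonzero functional on $L$. The kernel of $I\otimes\varphi$ on $\cN^*$ is $\cN''\cap(V\otimes\ker\varphi)$, which has dimension less than $n-m$ by minimality. All its layers are therefore small, and its dimension is at most $\sigma$. The image has dimension at least $n-m-\sigma>m$, so it is large.

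Let $\cM$ be the image of $\cN^*$ under any surjection $L\to\C^2$. By the previous paragraph, each $I\otimes\varphi:\cM\to V$ with $\varphi\ne0$ has a large image and a kernel of dimension at most $\sigma<n-m$. This kernel is the restriction of $\cM$ to a line of $\C^2$. It is thus a subspace of $V$ with $\delta\le\beta$, and so it is small. This proves (b).
\end{proof}

The following lemma turns the subspace $\cM$ into a Toeplitz displacement equation.

\begin{lemma}\label{lem:toep}
If $\cM$ is as in Lemma \ref{lem:two}(b), then there is an invertible $P$ such that $Z_0(PRP^{-1})-(PRP^{-1})Z_0$ has rank at most $\beta+6m$ on $\cC$.
\end{lemma}
\begin{proof}
Regard $\cM$ as a subspace of $V\oplus V$. Let $\cM'$ be a complement in $\cM$ to the kernel of the first projection. It is the graph of a map defined on a subspace $D\subseteq V$ of codimension at most $m$. Extend this map to a matrix $A$. Then $\cM'$ has codimension at most $m$ both in $\cM$ and in the graph of $A$. By Lemma \ref{lem:basic}(a), $AR-RA$ has rank at most $\beta+2m$ on $\cC$.

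For each $\lambda$, the map $(v,w)\mapsto w-\lambda v$ has a kernel of dimension at most $m$ on $\cM$. So $\dim(D\cap\ker(A-\lambda I))\le m$, and every eigenspace of $A$ has dimension at most $2m$. The rational canonical form $PAP^{-1}$ therefore has at most $2m$ companion blocks. It differs from $Z_0$ only in the last column of each block, so $\rank(PAP^{-1}-Z_0)\le2m$. Replacing it by $Z_0$ in the commutator adds at most $4m$ to the rank on $\cC$.
\end{proof}

\section{Classes with structured inverses}\label{sec:proof}
In this section we assemble the lemmas and then illustrate the result.

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $n\le3t\beta$, then (iii) is trivial. Otherwise suppose that (ii) fails. Then every $U\subseteq V$ with $\delta(U)\le\beta$ satisfies $\mu(U)\le t\delta(U)$. Hence (\ref{eq:star}) holds with $m=\sigma=t\beta$. Apply Lemma \ref{lem:two} to the subspace given by Lemma \ref{lem:cut}. In case (a) we get $\rank\Theta'(Y)\le\beta+t\beta$ for all $Y$, which is (i). In case (b), Lemma \ref{lem:toep} gives (iii), since $\beta+6t\beta\le7t\beta$.
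\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:disp}]
Take the class of Example \ref{ex:disp}, normalized so that $R_0=I$. The operator $\Theta'$ has rank at most $\beta$ on its inverses. Off-diagonal blocks and commutators vanish at $I$, and every matrix $R$ is a sum of $\rank\Theta(R)$ matrices of the form $\Theta^{-1}(gh^T)$. So it suffices to bound their ranks on $\cC$.

If some $U\subseteq V$ has $\delta(U)\le\beta$ and $\mu(U)>m$, we obtain (a). Suppose there is no such $U$. The $E_{ab}$ span $\C^{n\times n}$, so $\delta(U)\ge1$ unless $U$ is $0$ or $V$. Hence (\ref{eq:star}) holds with $\sigma=\beta m$, and $n>\sigma+2m$. Apply Lemmas \ref{lem:cut} and \ref{lem:two}. Case (a) of the latter would give $\rank\Theta'(Y)\le\beta+\beta m<n$ for all $Y$, although $\Theta'$ is onto. So Lemma \ref{lem:toep} applies and gives (b), since $\beta+6m\le7m$.
\end{proof}

As an application, consider $k$-level Toeplitz matrices whose levels all have size $\nu\ge2$, so that $n=\nu^k$. Treating them as block Toeplitz matrices gives an invertible Sylvester operator of rank at most $2n/\nu$ on their inverses. This bound ignores all levels but one. Nevertheless, its order is optimal.

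\begin{corollary}
If an invertible operator has rank at most $\beta\ge1$ on the inverses of the $k$-level Toeplitz class, for all block sizes, then $\beta\ge n/(7\nu)$.
\end{corollary}
\begin{proof}
Let $E$ be the space of polynomials of degree less than $\nu$ in each of $k$ variables. After reversing the columns, the scalar members of the class are the bilinear forms $(p,q)\mapsto\lambda(pq)$ on $E$, where $\lambda$ is an arbitrary linear functional. Apply Theorem \ref{thm:main} with $t=1$. Case (i) gives $n\le2\beta$. Case (ii) cannot occur: on any two subspaces of dimension $j$, the form is nonsingular when $\lambda$ is a sum of evaluations at $j$ generic points.

In case (iii), all the forms $\lambda((Ap)q-p(Bq))$ have rank at most $7\beta$, where $A,B$ are similar to $Z_0$. Suppose that $7\beta<n/\nu$. Let $E_1,E_2$ be the left and right kernels of one such form of maximal rank. Both have dimension greater than $n-n/\nu\ge1$. Differentiating the minors of the next order shows that all the forms vanish on $E_1\times E_2$. Thus $(Ap)q=p(Bq)$ there, and $Ap=fp$ on $E_1$ for a fixed rational function $f$.

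The eigenspaces of $A$ are lines, so $f$ is not constant. Write $f=f_1/f_2$ in lowest terms. Then $E_1=f_2E_0$ for a space $E_0$ of polynomials with $f_1E_0,\,f_2E_0\subseteq E$. One of $f_1,f_2$ has positive degree in some variable, so $\dim E_0\le n-n/\nu$. This is a contradiction.
\end{proof}

\begin{remark}\label{rem:nec}
A linear space that satisfies (iii) has dimension at most $n+14t\beta n$, since the commutant of $Z_0$ has dimension $n$. This yields two simple examples for fixed $t$ and large $n$.

Alternative (ii) cannot be omitted. Partition the matrices into four equal blocks, and take all those whose off-diagonal blocks vanish outside one fixed entry each. The lower left block has rank at most one on their inverses, while (i) and (iii) fail.

The block hypothesis cannot be omitted either. The operator $Y-Y^T$ vanishes on the inverses of symmetric matrices with scalar entries. Yet all three alternatives fail for this class with $\beta=1$. For (ii), note that on any two subspaces of dimension $j$, a sum of $j$ generic matrices $xx^T$ is nonsingular.
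\end{remark}

\section{Conclusion}
For $n\ge4$, the invertible displacement operators whose rank is never increased by inversion are, up to constant factors and transposition, the Stein operators and their variants with $R^T$. When the rank may increase, a bilinear class with a nontrivial inversion theorem for all block sizes has a low-rank off-diagonal block or is Toeplitz-like, in suitable fixed bases. We have not settled whether Corollary \ref{cor:disp} remains true, with other constants, when its hypothesis is imposed only on matrices with scalar entries.

\end{document}
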